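# A Short Construction of Finite Bases for $\mathcal{EL}$ and $\mathcal{ELI}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosemann, Jung, Lutz, and Rudolph proved that in $\mathcal{EL}$ and $\mathcal{ELI}$, with or without $\bot$, the concept inclusions true in finitely many finite structures over a finite schema have a finite basis. The basis is computable in double exponential time, and in single exponential time if subconcepts may be shared. We give a short, self-contained proof of this theorem. It consists of one greedy loop and one structural induction, and uses no products, simulations, or formal concept analysis. The same loop yields the known ExpTime upper bounds for fitting inclusions and ontologies in these logics. We also rederive the matching lower bounds by a single reduction, using the known ExpTime-hardness of $\mathcal{EL}$-concept separation.

## 1 Introduction

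A *finite basis* of a collection of finite structures is an ontology that entails exactly the concept inclusions true in all of them. It can serve as the first draft of an ontology extracted from data. It also solves a *fitting problem*: if some ontology is true in given positive examples and false in given negative ones, then so is every basis of the positive examples.

Hosemann et al. (2025, Theorem 1) show how to construct finite bases in the description logics $\mathcal{EL}$, $\mathcal{ELI}$, $\mathcal{EL}_\bot$, and $\mathcal{ELI}_\bot$. Their proof, the simplest that we know of, has two parts. The first picks a defining concept for every definable set of values and shows that five families of inclusions over these concepts form a basis. The second finds the defining concepts. For every set $X$ of values, it builds the $|X|$-fold direct product of the input, computes a maximal simulation from the product to the input, and extracts concepts from the run of the simulation algorithm. This requires preservation lemmas for products and simulations, and an analysis of the size of the extracted concepts.

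We observe that there is no need to test whether a given set is definable. It suffices to apply constructors to the concepts found so far and to keep a result whenever its extension is new. When nothing new appears, every such application has the same extension as a concept that was kept, and these coincidences form the basis. The second part of the earlier proof thus disappears, and the five families become one. The size bound is immediate, since each kept concept costs one new node.

The resulting algorithm computes a succinctly represented basis in time polynomial in the input size and the number of definable sets. For $n$ values this number is at most $2^n$, whereas the products above have up to $n^n$ values.

Section 3 contains the entire proof. Section 4, on which it does not depend, recovers the complexity and size bounds of Hosemann et al. for fitting in the four logics. We do not treat their results on other classes of tuple-generating dependencies.

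**Related Work.** Finite bases for $\mathcal{EL}$ are due to Baader and Distel (2008) and Distel (2011). Like Rudolph (2006), Guimarães et al. (2023), and Kriegel (2024), they use formal concept analysis. We take from Hosemann et al. the plan of showing that the basis makes every concept equivalent to a representative of its extension. A similar step, with most specific concepts as representatives, occurs in (Distel 2011; Guimarães et al. 2023).

Our two tools are standard in other areas. The loop computes the reachable states of a bottom-up tree automaton. Bordais and Neider (2025) use this enumeration by semantic values to find separating formulas in many logics, and our proof of Theorem 2 is essentially their argument. The second tool is the folklore fact that a finite algebra is presented by its operation tables. See Kozen (1993) for the connection to tree automata, and Froidure and Pin (1997) for an algorithm that enumerates a finite semigroup together with a presentation. Our contribution is to show that these tools alone give the basis theorem, including its time bounds.

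## 2 Preliminaries

**Schema, Instance.** A *schema* $\mathcal S$ is a finite set of concept names and role names. An *$\mathcal S$-instance* $I$ is a set of facts $A(d)$ and $R(d,e)$, where $A\in\mathcal S$ is a concept name and $R\in\mathcal S$ a role name. We write $\Delta^I$ for the set of values in these facts, and $A^I$ and $R^I$ for the relations they define. The schema is part of the input of every algorithm, and all concepts are over this schema.

**Concepts, Ontologies.** Throughout, $\mathcal L\in\{\mathcal{EL},\mathcal{ELI},\mathcal{EL}_\bot,\mathcal{ELI}_\bot\}$. Every role name is an *$\mathcal L$-role*. In $\mathcal{ELI}$ and $\mathcal{ELI}_\bot$, so is its inverse, which denotes the converse relation. The *$\mathcal L$-concepts* are built from $\top$, concept names, and (in $\mathcal{EL}_\bot$ and $\mathcal{ELI}_\bot$) $\bot$, using $C\sqcap D$ and $\exists R.C$ with $R$ an $\mathcal L$-role. We set $\top^I=\Delta^I$, $\bot^I=\emptyset$, and
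$$(C\sqcap D)^I=C^I\cap D^I,\qquad (\exists R.C)^I=\{d\mid (d,e)\in R^I\text{ for some }e\in C^I\}.$$

An instance $I$ satisfies the *inclusion* $C\sqsubseteq D$ if $C^I\subseteq D^I$. The *equivalence* $C\equiv D$ abbreviates the two inclusions $C\sqsubseteq D$ and $D\sqsubseteq C$. An *$\mathcal L$-ontology* $\mathcal O$ is a finite set of inclusions between $\mathcal L$-concepts. We write $\mathcal O\models\alpha$ if every instance that satisfies $\mathcal O$, finite or not, satisfies $\alpha$.

**Representation.** We use $|C|$ for the number of nodes in the syntax tree of $C$. The *succinct representation* of a concept or ontology has one node for each distinct subconcept, with pointers to its immediate subconcepts.

**Finite Basis.** Let $\mathsf H$ be a non-empty finite set of finite $\mathcal S$-instances. An $\mathcal L$-ontology is a *finite $\mathcal L$-basis* of $\mathsf H$ if the $\mathcal L$-inclusions that it entails are exactly those satisfied by every $I\in\mathsf H$.

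## 3 Basis Construction for $\mathcal{EL}$ and $\mathcal{ELI}$

This section proves the theorem of Hosemann et al., for all four logics at once.

**Theorem 1.** *Given a finite schema $\mathcal S$ and a non-empty finite set $\mathsf H$ of finite $\mathcal S$-instances, one can compute a finite $\mathcal L$-basis of $\mathsf H$ in double exponential time, and its succinct representation in single exponential time.*

The *extension* of a concept $C$ in $\mathsf H$ is
$$C^{\mathsf H}=\{(I,d)\mid I\in\mathsf H,\ d\in C^I\}.$$
Let $m$ be the number of distinct extensions of $\mathcal L$-concepts. Then $m\le 2^n$, where $n=\sum_{I\in\mathsf H}|\Delta^I|$.

For a set $K$ of concepts, let $K^+$ consist of the concepts obtained by applying one constructor to arguments from $K$. These are

- $\top$, the concept names, and $\bot$ if $\mathcal L$ admits it;
- $E\sqcap F$ and $\exists R.E$, for all $E,F\in K$ and all $\mathcal L$-roles $R$.

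The algorithm has two steps.

> 1. Start with $K=\emptyset$. While some $C\in K^+$ has an extension that no member of $K$ has, add one such $C$ to $K$.
> 2. Return $\mathcal O_{\mathsf H}=\{\,C\equiv E\mid C\in K^+,\ E\in K,\ C^{\mathsf H}=E^{\mathsf H}\,\}$.

The members of $K$ have pairwise distinct extensions, so the loop stops after at most $m$ rounds. By Step 2, every $I\in\mathsf H$ satisfies $\mathcal O_{\mathsf H}$.

**Example 1.** Let $\mathcal L=\mathcal{EL}$ and let $\mathsf H$ contain only $\{A(a),R(a,b),R(b,a)\}$. One run adds $\top$, $A$, $\exists R.A$, and $Z=A\sqcap\exists R.A$, which define $\{a,b\}$, $\{a\}$, $\{b\}$, and $\emptyset$. Apart from tautologies, it returns
$$\exists R.\top\equiv\top,\qquad \exists R.\exists R.A\equiv A,\qquad \exists R.Z\equiv Z.$$

**Lemma 1.** *For every $\mathcal L$-concept $C$, there is an $E\in K$ with $\mathcal O_{\mathsf H}\models C\equiv E$, and hence with $C^{\mathsf H}=E^{\mathsf H}$.*

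*Proof.* We use induction on $C$. Replace each immediate subconcept of $C$, if there is any, by the member of $K$ that the induction hypothesis provides. The result $C'$ lies in $K^+$. In every model of $\mathcal O_{\mathsf H}$, the concepts $C$ and $C'$ apply the same constructor to the same sets, so $\mathcal O_{\mathsf H}\models C\equiv C'$. Since the loop has stopped, some $E\in K$ has the same extension as $C'$. Then $C'\equiv E$ is in $\mathcal O_{\mathsf H}$, and thus $\mathcal O_{\mathsf H}\models C\equiv E$. ∎

**Lemma 2.** *$\mathcal O_{\mathsf H}$ is a finite $\mathcal L$-basis of $\mathsf H$.*

*Proof.* Every $I\in\mathsf H$ satisfies $\mathcal O_{\mathsf H}$ and hence all its consequences. Conversely, suppose that every $I\in\mathsf H$ satisfies $C\sqsubseteq D$. Then $C$ and $C\sqcap D$ have the same extension. As no two members of $K$ share an extension, Lemma 1 yields the same $E$ for both concepts. Thus $\mathcal O_{\mathsf H}\models C\equiv C\sqcap D$, which gives $\mathcal O_{\mathsf H}\models C\sqsubseteq D$. ∎

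**Lemma 3.** *Let $s$ be the input size. The succinct representation of $\mathcal O_{\mathsf H}$ can be computed in time $\mathrm{poly}(m,s)$, and $\mathcal O_{\mathsf H}$ can be written out in time $2^m\cdot\mathrm{poly}(m,s)$.*

*Proof.* Store each member of $K$ as a constructor with pointers to earlier members, together with its extension. At all times, $|K^+|\le m^2+2|\mathcal S|m+|\mathcal S|+2$. The extension of a member of $K^+$ is obtained from the stored ones by one intersection or one pass over the input. So each of the at most $m$ rounds takes time $\mathrm{poly}(m,s)$, as do the final test and Step 2. Since $K\subseteq K^+$, one node for each member of $K^+$ represents all subconcepts of $\mathcal O_{\mathsf H}$.

By induction on $j$, the $j$-th concept added to $K$ has a syntax tree with at most $1+2(2^{j-1}-1)=2^j-1$ nodes. Hence $|C|<2^{m+1}$ for all $C\in K^+$, which gives the second bound. ∎

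Since $m\le 2^n$, Lemmas 2 and 3 prove Theorem 1.

## 4 Fitting and Lower Bounds for $\mathcal{EL}$ and $\mathcal{ELI}$

Let $\mathsf P$ and $\mathsf N$ be non-empty finite sets of finite instances, and take as schema the symbols that occur in them. An inclusion or ontology *fits* $(\mathsf P,\mathsf N)$ if it is satisfied by all members of $\mathsf P$ and by no member of $\mathsf N$. We first obtain Corollary 1 and Theorem 4 of Hosemann et al.

**Theorem 2.** *The existence of a fitting $\mathcal L$-inclusion and the existence of a fitting $\mathcal L$-ontology are both in ExpTime. If a fitting exists, one can be computed in double exponential time, and its succinct representation in single exponential time.*

*Proof.* Run Step 1 on $\mathsf H=\mathsf P\cup\mathsf N$. Let $\Gamma$ be the set of inclusions $E\sqsubseteq F$, with $E,F\in K$, that hold throughout $\mathsf P$. By Lemma 1, every $\mathcal L$-inclusion that holds throughout $\mathsf P$ has a counterpart in $\Gamma$ that is satisfied by exactly the same members of $\mathsf H$. So some inclusion fits if and only if a member of $\Gamma$ fits, and some ontology fits if and only if $\Gamma$ fits. Both conditions can be read off the stored extensions. As $|\Gamma|\le m^2$, the time bounds follow as in Lemma 3. ∎

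The bounds in Theorems 1 and 2 are optimal in the following sense, which corresponds to Theorems 2, 5, and 6 of Hosemann et al.

**Theorem 3.**

1. *Both existence problems in Theorem 2 are ExpTime-hard.*
2. *For every $k\ge1$, there is a pair $(\mathsf P,\mathsf N)$ of size polynomial in $k$ that has a fitting $\mathcal L$-inclusion and the following property. Every fitting $\mathcal L$-inclusion, every fitting $\mathcal L$-ontology, and every finite $\mathcal L$-basis of $\mathsf P$ has size at least $2^{2^k}$, and at least $2^k$ in succinct representation.*

The bound on bases also holds for single instances, because $\mathsf P$ and its disjoint union satisfy the same inclusions.

We derive both points from concept separation. A *separation task* consists of pairs $(I_1,a_1),\dots,(I_\ell,a_\ell),(J,b)$, with $\ell\ge1$, each formed by a finite instance and one of its values. A *separator* is an $\mathcal{EL}$-concept $C$ with $a_i\in C^{I_i}$ for all $i$ and $b\notin C^J$. We use the known result that deciding the existence of a separator is ExpTime-hard (Funk et al. 2019, building on Harel et al. 2002). This problem is the complement of the product simulation problem, from which Hosemann et al. also start. The next two lemmas are proved in the appendix.

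**Lemma 4.** *From a separation task, one can compute in polynomial time a pair $(\mathsf P,\{N\})$ such that*

1. *if the task has a separator, then some $\mathcal{EL}$-inclusion fits the pair;*
2. *if an $\mathcal{ELI}_\bot$-inclusion $X\sqsubseteq Y$ fits the pair, then the task has a separator $C$ with $|C|\le|Y|$.*

**Lemma 5.** *For every $k\ge1$, there is a separation task of size polynomial in $k$ that has a separator, and all of whose separators $C$ satisfy $|C|\ge 2^{2^k}$.*

*Proof of Theorem 3.* When there is only one negative example, every fitting ontology contains a fitting inclusion. Lemma 4 therefore reduces separator existence to both problems, proving Point 1.

For Point 2, apply Lemma 4 to the task of Lemma 5. A fitting inclusion exists, and every fitting inclusion or ontology contains a concept $Y$ with $|Y|\ge2^{2^k}$. This covers bases: a basis of $\mathsf P$ holds throughout $\mathsf P$ and entails the fitting inclusion, so it fits. By the count in Lemma 3, a concept with $r$ distinct subconcepts has fewer than $2^r$ nodes in its syntax tree. Thus $Y$ has more than $2^k$ distinct subconcepts. ∎

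## 5 Conclusion

In $\mathcal{EL}$ and $\mathcal{ELI}$, with or without $\bot$, a finite basis is obtained by generating the definable sets and recording how the constructors act on them. Section 3 uses only that conjunction is available and that there are finitely many constructors, each of arity at most two and evaluated in polynomial time from the extensions of its arguments. The argument therefore still applies if negation, disjunction, or value restrictions are added. The bases may contain redundant inclusions, and we make no claim that their cardinality is minimal.

## A Proofs for Section 4

Every concept is a conjunction of one or more concepts that are not themselves conjunctions. We call these its *conjuncts*.

**Proof of Lemma 4.** We adapt the construction that Hosemann et al. use for their size lower bound, including their way of neutralizing inverse roles. Assume that the instances of the task have pairwise disjoint domains. Extend the schema by a fresh concept name $B$ and a fresh role name $Q$, and take fresh values $u$ and $t$. Let $N$ consist of

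- the facts of $J$, together with $B(u)$ and $Q(u,b)$;
- $A(t)$ and $R(t,d)$, for all concept names $A$ and role names $R$ of the extended schema and all $d\in\Delta^J\cup\{u,t\}$.

Set $P_i=N\cup I_i\cup\{Q(u,a_i)\}$ and $\mathsf P=\{P_1,\dots,P_\ell\}$. The construction has two properties.

(a) In $N$ and in each $P_i$, the value $t$ satisfies every $\bot$-free concept, since it carries all concept names and all loops. Hence every $\bot$-free concept $\exists R^-.D$, with $R$ a role name, holds at every value of $N$.

(b) A value of $J$ satisfies the same $\mathcal{EL}$-concepts in $J$, $N$, and $P_i$, because no fact with first argument in $\Delta^J$ was added. Likewise, a value of $I_i$ satisfies the same $\mathcal{EL}$-concepts in $I_i$ and $P_i$.

For Point 1, let $C$ be a separator. Only $u$ and $t$ satisfy $B$. By (a) and (b), both satisfy $\exists Q.C$ in every $P_i$, while $u$ does not satisfy it in $N$. So $B\sqsubseteq\exists Q.C$ fits.

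For Point 2, choose $d\in X^N\setminus Y^N$. Concepts are preserved when facts are added, so $d\in X^{P_i}\subseteq Y^{P_i}$ for all $i$. In particular, $Y$ is $\bot$-free. Replace each outermost subconcept of $Y$ of the form $\exists R^-.D$ by $\top$, obtaining an $\mathcal{EL}$-concept $Y'$. This can only enlarge extensions, and by (a) it does not change the extension in $N$. So $Y'$ holds at $d$ in every $P_i$, but not in $N$. Now (a) excludes $d=t$ and (b) excludes $d\in\Delta^J$, so $d=u$.

Take a conjunct of $Y'$ that fails at $u$ in $N$. It holds at $u$ in every $P_i$. The value $u$ has the same concept names in all these instances, and its only outgoing edges are $Q$-edges. So the conjunct has the form $\exists Q.C$, with $b\notin C^N$. By (b), $C$ fails at $b$ in $J$ and in every $P_i$. It must then hold in $P_i$ at the other $Q$-successor $a_i$ of $u$, and (b) gives $a_i\in C^{I_i}$. Since $C^{I_1}\neq\emptyset$, the concept $C$ mentions neither $B$ nor $Q$. Thus $C$ is a separator, and $|C|\le|Y|$. ∎

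**Proof of Lemma 5.** A double exponential bound on separators is due to Funk (2019). For completeness we give a proof, using cycles of prime length as in the role depth bound of Guimarães et al. (2023).

The schema has a concept name $A$ and role names $R_0,R_1$. Let $p$ range over the first $k+1$ primes, and let $q\ge2^{k+1}$ be their product. The instance $I_p$ has values $0,\dots,p-1$, the fact $A(p-1)$, and the facts $R_j(x,(x+1)\bmod p)$ for all values $x$ and $j\in\{0,1\}$. The instance $J$ contains $A(z)$ and, for $j\in\{0,1\}$, the facts
$$R_j(z,z),\qquad R_j(c_j,c_0),\qquad R_j(c_j,c_1),\qquad R_{1-j}(c_j,z).$$
The task consists of the pairs $(I_p,0)$ and the pair $(J,c_0)$. Its size is polynomial in $k$, since the $i$-th prime is $O(i\log i)$.

Call an $\mathcal{EL}$-concept *rejected* if it fails at both $c_0$ and $c_1$. Since $z$ satisfies every $\mathcal{EL}$-concept, we have:

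$(*)$ An $\mathcal{EL}$-concept fails at $c_j$ if and only if it has the conjunct $A$ or a conjunct $\exists R_j.D$ with $D$ rejected.

Let $T_0=A$ and $T_{h+1}=\exists R_0.T_h\sqcap\exists R_1.T_h$. By $(*)$, every $T_h$ is rejected. Moreover, $T_{q-1}$ holds at $0$ in every $I_p$, so it is a separator.

We claim that for $0\le x\le q-1$, every rejected concept $D$ that holds at $x\bmod p$ in every $I_p$ satisfies $|D|\ge2^{q-1-x}$. The proof is by downward induction on $x$, the case $x=q-1$ being trivial. If $x<q-1$, then some $p$ does not divide $x+1$, so $A$ is not a conjunct of $D$. By $(*)$, $D$ has conjuncts $\exists R_0.D_0$ and $\exists R_1.D_1$ with $D_0$ and $D_1$ rejected. Both $D_0$ and $D_1$ hold at $(x+1)\bmod p$ in every $I_p$, so $|D|\ge2\cdot2^{q-2-x}$, as claimed.

A separator $C$ fails at $c_0$, and it does not have the conjunct $A$ because $A$ fails at $0$. By $(*)$, it has a conjunct $\exists R_0.D$ with $D$ rejected, and $D$ holds at $1$ in every $I_p$. The claim gives $|C|\ge2^{q-2}\ge2^{2^k}$. ∎
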